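# On instance-optimal sampling from data with duplicate records

Claude

*Autonomous unpublished manuscript*

## Abstract

A table with $n$ rows may list the same entity many times. We determine, table by table, how many rows must be read to draw an almost uniform entity. First, we characterize the tables that can be sampled cheaply by an algorithm that knows their multiset of frequencies: the entities missed by a small sample must be few, or almost equally frequent. Second, we give one algorithm that assumes nothing about the frequencies and tests this condition itself. On every table, it succeeds once its budget is a constant multiple of what the best always-correct algorithm needs on that table. The multiple depends only on the accuracy, and the error grows by an absolute constant factor. If no budget is supplied, the cost grows by a further factor $O(\log\log n)$.

## 1 Introduction

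A random row of a table represents each entity in proportion to its number of copies. Averages and models computed from random rows inherit this bias. Deduplicating the table removes it, but processes every row even when only a small sample is wanted.

Sample-and-Clean [1] corrects the bias when the frequencies of the sampled entities are available. Heidari, Kushagra and Ilyas [2] treat unknown frequencies under three assumptions: a lower bound $\eta$ on every entity's probability, well-separated clusters inside hash blocks, or a Gaussian mixture prior. They ask for weaker assumptions, for lower bounds, and for a way to check an assumption on the data. These questions lead to the following one.

> *What is the least number of rows that must be read to sample a uniform entity from a given table, and can one algorithm attain this number on all tables?*

The impossibility result in [2] concerns estimating a frequency, which a sampler need not do. Our characterization shows that even mild duplication defeats every sampler.

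**Observation 1.** Let $X$ have $n/2$ entities with one row and $n/4$ entities with two rows. Sampling within total variation distance $1/250$ of uniform takes $\Omega(n)$ reads, even for an algorithm that knows these numbers.

Worst-case analysis therefore cannot separate a good algorithm from a full scan, and we work instance by instance. Section 3 identifies the weakest condition on the frequencies that permits sampling. Section 4 gives the main result, an algorithm that checks this condition and competes with every correct algorithm on every table. Section 5 evaluates the optimum for tables with equal frequencies. Proofs are in the appendix.

| Setting | Assumption | Reads | Reference |
|---|---|---|---|
| Balanced tables | $\eta$-balance | $\tilde O(\epsilon^{-2}\eta^{-2})$ | [2] |
| Any table | multiset of frequencies known | characterized by flatness | Thm. 1 |
| Any table, budget given | none | $O(\epsilon^{-5})\cdot\mathrm{opt}_\epsilon(X)$ | Thm. 2 |
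| Any table, no budget | none | $O(\epsilon^{-5}\log\log n)\cdot\mathrm{opt}_\epsilon(X)$ | Thm. 2 |
| All frequencies equal to $f\in[2,n^{1/3}]$ | none | $\Theta_\epsilon(n^{2/3})$ | Thm. 5 |

*Table 1: Reads needed for error $O(\epsilon)$. The optimum $\mathrm{opt}_\epsilon(X)$ is defined in Section 2.*

Our benchmark is instance optimality [3] in its order-oblivious form [4]. Narayanan, Rozhoň, Tětek and Thorup [5] attain it for means, and for quantiles up to a doubly logarithmic factor. Competitive results for unlabeled distributions use other benchmarks: learning the distribution of rows [6], beating the empirical estimator [7], or matching estimators with very small failure probability [8]. Streaming algorithms for distinct sampling [9] read the whole input. We know of no earlier instance-wise optimal bound for sampling entities.

Several of our tools have a history. Linear programs over sample fingerprints go back to Efron and Thisted [10], and their duality with worst-case lower bounds is developed in [11, 12]. Poisson approximation of fingerprints underlies the lower bounds of [13, 14]. Hiding singletons in a table is the device of [15]. We add an exchange inequality that constrains all samplers, and a construction that converts feasible points of the linear program into hard alternatives to the particular input table.

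## 2 Preliminaries and solution overview

A table $X$ has $n$ rows, partitioned into a set $E$ of $D$ entities. Entity $e$ has $f_e$ rows, and $\mu_f$ is the number of entities of frequency $f$. The uniform distribution on $E$ is $\mathcal T_X$.

An algorithm knows $n$. Reading a row reveals which previously read rows belong to the same entity, and nothing else. Thus we assume a same-entity oracle, and we do not compete with methods that predict frequencies from attributes, such as the Gaussian method of [2]. The algorithm outputs the entity of a row it has read. Rows are in uniformly random order, which any algorithm can arrange by permuting addresses.

**Definition 1 (Optimal cost).** An algorithm is *$\epsilon$-accurate on $X$* if the law of its output is within total variation distance $\epsilon$ of $\mathcal T_X$. It is *$\epsilon$-valid* if it is $\epsilon$-accurate on every table with $n$ rows. We write $\mathrm{opt}_\epsilon(X)$ for the least $m$ such that some $\epsilon$-valid algorithm halts on $X$ within $m$ reads with probability at least $1-\epsilon$.

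The algorithm attaining $\mathrm{opt}_\epsilon(X)$ may be designed for $X$ and may scan every other table in full.

A *rate-$q$ sample* contains each row independently with probability $q$. Its *fingerprint* $(F_j)_{j\ge1}$ counts the entities seen exactly $j$ times. Put $b(f,q,j)=\binom fj q^j(1-q)^{f-j}$. For a nonnegative vector $\omega=(\omega_1,\dots,\omega_n)$, put

$$|\omega|=\sum_f\omega_f,\qquad w(\omega)=\sum_f f\omega_f,\qquad v(\omega)=\sum_f f^2\omega_f,\qquad \phi_a(\omega)=\sum_f|1-af|\,\omega_f .$$

The expected number of entities of frequency $f$ missed by a rate-$q$ sample is

$$\nu_f=(1-q)^f\mu_f .$$

The letter $C$ denotes absolute constants that may change between occurrences.

Our samplers have two stages, as in [2]. The first stage produces a set $S$ of seen entities and a single number $a\ge0$. The second is a rejection step.

**Algorithm 1: One draw from $\mathcal P_{S,a}$**

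1. With probability $|S|/(|S|+an)$, return a uniform member of $S$.
2. Otherwise read a uniform row. Return its entity if it is outside $S$, and go to step 1 if not.

If $S=\emptyset$ and $a=0$, return the entity of any row. Otherwise $\mathcal P_{S,a}$ gives weight $1$ to each $e\in S$ and weight $af_e$ to each $e\notin S$.

**Lemma 1.** Let $\Delta=\sum_{e\notin S}|1-af_e|$. Then $d_{TV}(\mathcal P_{S,a},\mathcal T_X)\le\Delta/D$. If $\Delta\le D/2$, a draw takes at most $2an/D$ reads in expectation.

If $S$ is the set of entities in a rate-$q$ sample, then $\mathbb E\Delta=\phi_a(\nu)$. The next two sections show that no sampler does substantially better than Algorithm 1, and that a good $a$ can be found at optimal cost.

## 3 Sampling for flat datasets

**Definition 2 (Flatness).** A table is *$\epsilon$-flat at rate $q$* if $\phi_a(\nu)\le\epsilon D$ for some $a\in[0,qD]$.

**Theorem 1.** Let $0<\epsilon\le1/2$.

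1. If $X$ is $\epsilon$-flat at rate $q$, some algorithm making at most $3qn/\epsilon+1$ reads is $4\epsilon$-accurate on $X$.
2. If any algorithm making at most $m$ reads is $\epsilon$-accurate on $X$, then $X$ is $17\epsilon$-flat at rate $q=\min\{1,\,10m/(\epsilon^4n)\}$.

Up to the dependence on $\epsilon$, every assumption on frequencies that permits cheap sampling is therefore a special case of flatness. For example, balance gives flatness with $a=0$ once $qn\ge\eta^{-1}\ln(1/\epsilon)$. The table in Observation 1 has $\phi_a(\nu)\ge(1-q)^2D/3$ for all $a$, so part 2 proves the observation.

## 4 Sampling without assumptions

The algorithm in Theorem 1 is told $q$ and $a$. A valid algorithm has to learn from a sample that the entities it has *not* seen are flat.

Fix an accuracy $\epsilon$, a rate $q\le1/2$ and a confidence parameter $L\ge1$. The appendix fixes absolute constants $c_0,C_1,C_2,\epsilon_0$, in that order. Throughout this section $\epsilon\le\epsilon_0$. Set

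$$\rho=c_0^2\epsilon^4/L,\qquad s=\rho q,\qquad p=1-(1-q)(1-s).$$

**Algorithm 2: Finding and checking the weight $a$**

1. Take a rate-$p$ sample with fingerprint $F$, and let $K=\sum_jF_j$.
2. Let $\mathcal C$ be the set of vectors $\omega_f=(1-q)^fx_f$, where $x\ge0$ satisfies
$$\Big|\Big(\sum_f x_f\,b(f,p,j)\Big)^{1/2}-F_j^{1/2}\Big|\le\sqrt{jL}\qquad(1\le j\le n).$$
3. If $\mathcal C$ is empty, abstain. Otherwise let $\hat\omega\in\mathcal C$ minimize $|\omega|$. Put $\hat D=K+|\hat\omega|$ and $a=|\hat\omega|/w(\hat\omega)$, with $a=0$ if $\hat\omega=0$.
4. Abstain unless $\max_{\mathcal C}\phi_a\le C_2\epsilon\hat D$ and $\max_{\mathcal C}v\le\epsilon^3\hat D^2$.
5. Let $S$ be the set of entities in a fresh rate-$q$ sample. Return $\mathcal P_{S,a}$.

Each constraint confines a linear function to an interval, so steps 3 and 4 are three linear programs in $n$ variables.

**Theorem 2 (Instance optimality).** There is an algorithm that, given $n$, $\epsilon$ and a budget $B$, reads at most $B$ rows in expectation and either abstains or returns a sampler $\mathcal P$. For every table $X$:

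1. The probability that it returns a sampler with $d_{TV}(\mathcal P,\mathcal T_X)>C\epsilon$ is at most $\epsilon$.
2. If $B\ge C\epsilon^{-5}\,\mathrm{opt}_\epsilon(X)$, it abstains with probability at most $\epsilon$.

For $n\ge16$, there is also a $C\epsilon$-valid algorithm that takes no budget and, on every $X$, halts within $C\epsilon^{-5}\,\mathrm{opt}_\epsilon(X)\log\log n$ reads with probability at least $1-2\epsilon$.

The competitor produces only one entity, whereas $\mathcal P$ supplies any number of independent draws.

The proof describes $\mathrm{opt}_\epsilon(X)$ in terms of the frequencies alone. Define

$$\lambda_j(\omega)=\sum_f\omega_f\,b(f,s,j),\qquad M=M(X)=\frac1s+\sum_{e}\min\Big\{f_e,\frac1s\Big\}(1-s)^{f_e},\qquad H=\sqrt{M/s}.$$

Lemma 5 will show that a small multiple of $H$ singletons can be added to $X$ unnoticed by a rate-$s$ sample. Note that $1/s\le H\le M$.

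**Definition 3 (Certifiable).** A vector $\omega\ge0$ is *plausible* if, for all $j\ge1$,

$$\big|\sqrt{\lambda_j(\omega)}-\sqrt{\lambda_j(\nu)}\big|\le d_j:=2\sqrt{jL\rho^j}.$$

The table is *certifiable at rate $q$* if $H\le C_1D$ and some $a\in[0,1]$ satisfies $\phi_a(\omega)\le C_1\epsilon D$ for every plausible $\omega$.

**Theorem 3 (Lower bound).** If $sn\ge2\,\mathrm{opt}_\epsilon(X)+16\ln(1/\epsilon)$, then $X$ is certifiable at rate $q$.

**Theorem 4 (Upper bound).** On every table, Algorithm 2 returns a sampler with $\Delta>C\epsilon D$ with probability at most $4e^{-L}+\epsilon/4$. On a table certifiable at rate $q$, it abstains with probability at most $4e^{-L}+\epsilon/4$.

To prove Theorem 3, we delete from $X$ the entities that an imaginary rate-$q$ sample would miss, and insert a random population described by $\omega$. The competitor samples at the lower rate $s$. A deleted entity shows up $j$ times in its sample with probability at most $\rho^j$. This geometric decay makes the errors summable over all coordinates of the fingerprint, so no factor depending on $n$ is lost.

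## 5 Sampling for regular datasets

If all entities have the same frequency, one random row is a perfect sample. An algorithm that is not promised this must read far more.

**Theorem 5.** Fix a sufficiently small $\epsilon>0$, and let every entity of $X$ have frequency $f$. Then $\mathrm{opt}_\epsilon(X)=\Theta(\sqrt n)$ for $f=1$, and $\mathrm{opt}_\epsilon(X)=\Theta(n^{2/3})$ uniformly for $2\le f\le n^{1/3}$.

The exponent $2/3$ comes from triple collisions, as in generalized uniformity testing [16]. There it applies to the support size. Here it applies to the number of rows, because a sampler must exclude $D$ hidden singletons, which would occupy only a $1/f$ fraction of the table.

## 6 Conclusion and open problems

For algorithms that use the same-entity relation, flatness is necessary and sufficient for cheap sampling. Algorithm 2 checks it at a cost within a constant factor of what any valid sampler pays on the same table.

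We do not know whether the factor $\log\log n$ in the budget-free version is necessary. The power of $1/\epsilon$ is not optimized. It also remains open to compete with algorithms that use attributes, or to charge for pairwise comparisons instead of reads.

# Appendix

## A Sampling for flat datasets

**Proof of Lemma 1.** Let $y_e$ be the weights and $Z$ their sum. Then $\sum_e|y_e-1|=\Delta$ and $|Z-D|\le\Delta$, so

$$\sum_e\Big|\frac{y_e}Z-\frac1D\Big|\le\frac{|Z-D|}{D}+\frac{\Delta}{D}\le\frac{2\Delta}D.$$

If $Z=0$ then $\Delta=D$ and the claim is trivial. A round reads a row with probability $an/(|S|+an)$ and succeeds with probability $Z/(|S|+an)$. The expected number of reads is therefore $an/Z$. ∎

**Simulation.** If $sn\ge2m+8\ln(1/\delta)$, a rate-$s$ sample has fewer than $m$ rows with probability at most $\delta$ (Fact 3). Otherwise, shuffling it supplies the first $m$ reads of any algorithm with the correct law.

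Call a procedure *symmetric* if it sees only the unlabeled partition of a shuffled sample, and returns a seen entity or a failure symbol. The simulation just described is symmetric.

**Lemma 2.** Let $0<s<1$ and $0<\alpha\le1$. Suppose a symmetric procedure on a rate-$s$ sample of $X$ has output law within $\alpha$ of $\mathcal T_X$. Then some $a\in[0,1]$ satisfies

$$\sum_{e:\,sf_e\le\alpha}|1-af_e|\le6\alpha D,\qquad a\le3sD,\qquad aM\le17D/\alpha .$$

*Proof.* Let $N_e$ be the sample count of $e$, let $O$ be the output, and put $\pi_e=\Pr[O=e]$.

Take distinct $e,e'$ with $f_e\le f_{e'}$. Exchanging the counts $(N_e,N_{e'})=(j,0)$ for $(0,j)$, where $1\le j\le f_e$, multiplies the probability of the count vector by $\binom{f_{e'}}j/\binom{f_e}j\ge f_{e'}/f_e$. By symmetry it also exchanges the conditional probabilities of returning $e$ and $e'$. This gives the exchange inequality

$$f_{e'}\Pr[O=e,\ N_{e'}=0]\le f_e\,\pi_{e'}.\tag{1}$$

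Let $\Lambda=\{e:sf_e\le\alpha\}$. If $|\Lambda|\le6\alpha D$, take $a=0$. Otherwise put $W=\sum_{e\in\Lambda}f_e$ and $a=|\Lambda|/W$.

For $f_e<f_{e'}$, inequality (1) gives

$$f_{e'}-f_e\le f_{e'}(1-D\pi_e)_++f_e(D\pi_{e'}-1)_++Df_{e'}\Pr[O=e,\ N_{e'}\ge1].$$

Sum over such pairs in $\Lambda$. We have $\sum_e|D\pi_e-1|\le2\alpha D$ and $\sum_e\Pr[O=e,N_{e'}\ge1]\le sf_{e'}\le\alpha$, so the total is at most $3\alpha DW$. Hence

$$\sum_{e\in\Lambda}|1-af_e|\le\frac1W\sum_{e,e'\in\Lambda}|f_e-f_{e'}|\le6\alpha D .$$

Next let $J=\{e\in E:f_e\le2/a\}$. By Markov's inequality, $|J|\ge|\Lambda|/2>3\alpha D$. Therefore

$$2\alpha\le\frac{2|J|}{3D}\le\Pr[O\in J]\le s\sum_{e\in J}f_e\le\frac{2s|J|}a,$$

which gives $a\le3sD$.

Finally, let $U=\sum_{e\notin J}\min\{f_e,1/s\}\mathbf 1[N_e=0]$. Summing (1) over $e\in J$ and $e'\notin J$ gives $\mathbb E[U\mathbf 1_{O\in J}]\le2D/a$. Also $\operatorname{Var}U\le\mathbb EU/s$.

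If $\mathbb EU\ge4/(\alpha s)$, Chebyshev's inequality gives $\Pr[U<\mathbb EU/2]\le\alpha$. Then $\mathbb E[U\mathbf 1_{O\in J}]\ge\alpha\,\mathbb EU/2$, so $\mathbb EU\le4D/(a\alpha)$. Otherwise $\mathbb EU<4/(\alpha s)\le12D/(a\alpha)$. In both cases

$$M\le1/s+2D/a+\mathbb EU\le17D/(a\alpha).\qquad∎$$

We will use the following bounds whenever $\rho=s/q\le1/3$:

$$w(\nu)\le D/q,\qquad w(\nu)\le M,\qquad v(\nu)\le M/q.\tag{2}$$

The first follows from $qf(1-q)^f\le1$. For the others, put $x=qf$ and note that $(1-q)^f\le(1-s)^fe^{-2x/3}$. Since $\max(1,x)e^{-2x/3}\le1$ and $\max(x,x^2)e^{-2x/3}\le3$, we get $\max(f,qf^2)(1-q)^f\le\min(f,1/s)(1-s)^f$. Now sum over entities.

**Proof of Theorem 1.** For part 1, take $S$ from a rate-$q$ sample and run Algorithm 1. By Lemma 1 the error is at most $\epsilon$. Also $\Delta\le D/2$ with probability at least $1-2\epsilon$, and then the draw costs at most $2qn$ reads in expectation. So the total exceeds $3qn/\epsilon$ reads with probability at most $3\epsilon$. In that case stop and return the entity of any row.

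For part 2, every table is flat at rate $1$, so assume $q<1$. Put $s=10m/(\epsilon n)$, so that $\rho=\epsilon^3$. Simulate the algorithm and apply Lemma 2 with $\alpha=2\epsilon$. Then $a\le3sD\le qD$. Frequencies at most $2\epsilon/s$ contribute at most $12\epsilon D$ to $\phi_a(\nu)$. By (2), the others contribute at most

$$\frac{s}{2\epsilon}\big(w(\nu)+a\,v(\nu)\big)\le\frac{\rho}{2\epsilon}(D+aM)\le5\epsilon D.\qquad∎$$

## B Sampling without assumptions

Put $\gamma=\sqrt{L\rho}$. Sections B.1 to B.3 use the choice of $\rho$ only through the inequality $\gamma\le c_0\epsilon^2$, and we may assume $\rho\le1/3$. The plausible vectors form a convex set containing $\nu$.

### B.1 Moments and Poisson approximation

Write $(f)_r=f(f-1)\cdots(f-r+1)$ and $T_r(\omega)=\sum_f(f)_r\,\omega_f$.

**Lemma 3.** If $\omega$ is plausible and $r\in\{1,2,3\}$, then

$$|T_r(\omega)-T_r(\nu)|\le C\Big(\sqrt{L\,T_r(\nu)/q^r}+L/q^r\Big).\tag{3}$$

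In particular,

$$|w(\omega)-w(\nu)|\le C\gamma H,\qquad v(\omega)\le C\gamma^2H^2.\tag{4}$$

*Proof.* The factorial moments of the binomial law give $T_r(\omega)=s^{-r}\sum_j(j)_r\lambda_j(\omega)$. Plausibility gives $|\lambda_j(\omega)-\lambda_j(\nu)|\le2d_j\sqrt{\lambda_j(\nu)}+d_j^2$. Moreover $s^{-r}\sum_j(j)_rd_j^2\le CL/q^r$. Cauchy–Schwarz now proves (3).

The case $r=1$, with $w(\nu)\le M$ and $H\ge1/s$, gives the first bound in (4). Since $v=T_1+T_2$, inequalities (2) and (3) give $v(\omega)\le C(M/q+L/q^2)\le C\gamma^2H^2$. ∎

**Lemma 4.** Give each entity a count $N_e$ and possibly a mark, independently across entities. Suppose that for all $e$ and all $j\ge1$,

$$\Pr[N_e=j,\ e\text{ marked}]\le\beta_j\Pr[N_e=0].$$

Let $G$ and $G'$ be the fingerprints of the marked and unmarked entities. Let $\Pi_j\sim\mathrm{Poi}(\mathbb EG_j)$ be independent of each other and of $G'$. Then

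$$d_{TV}\big((G',G),(G',\Pi)\big)\le2\sum_j\sqrt{\beta_j}.$$

*Proof.* Fix $j$. Call $e$ *undecided* if $N_e=0$, or if $N_e=j$ and $e$ is marked. Condition on the set of undecided entities and on the counts and marks of all others. This determines $G'$ and every $G_i$ with $i\ne j$.

Put $p_e=\Pr[N_e=j,\ e\text{ marked}]$. Conditionally, $G_j$ is a sum over undecided entities of independent Bernoulli variables with means $t_e=p_e/(p_e+\Pr[N_e=0])\le\beta_j$. By Fact 1, its law is within $\beta_j$ of $\mathrm{Poi}(\xi)$, where $\xi$ is the sum of these means.

Now $\mathbb E\xi=\mathbb EG_j$ and $\operatorname{Var}\xi\le\sum_et_ep_e\le\beta_j\mathbb E\xi$. Hence $\mathbb E|\sqrt\xi-\sqrt{\mathbb E\xi}|\le\sqrt{\beta_j}$. By Fact 2, replacing $G_j$ with an independent $\Pi_j$ changes the joint law by at most $\min\{1,\beta_j+\sqrt{\beta_j}\}\le2\sqrt{\beta_j}$. Replace the coordinates one at a time. ∎

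### B.2 Replacing the unseen entities

**Lemma 5.** The following holds for a sufficiently small absolute constant $c_0$. Let $\epsilon\le c_0$, $\gamma\le c_0\epsilon^2$, $sn\ge2m+16\ln(1/\epsilon)$ and $h=\epsilon^2H$. Suppose an algorithm $\mathcal A$ halts on $X$ within $m$ reads with probability at least $1-\epsilon$. For every plausible $\omega\ge\nu/2$, there is a table $Y$ with exactly $n$ rows such that:

- **(a)** $\mathcal A$ halts on $Y$ within $m$ reads with probability at least $1-C\epsilon$.
- **(b)** $Y$ has at most $D+|\omega|+3h$ entities and at least $h/2$ singletons, and $M(Y)\ge M/2000$.
- **(c)** For all $a\in[0,1]$,
$$\sum_{f\le\epsilon/s}|1-af|\,\omega_f\le\sum_{e\in Y:\,f_e\le\epsilon/s}|1-af_e|+4h .$$

*Proof.* Construct three independent sets of entities:

- $R$ contains each entity $e$ of $X$ independently with probability $(1-q)^{f_e}$.
- $R'$ contains $R'_f\sim\mathrm{Poi}(\omega_f)$ new entities of frequency $f$, independently for each $f$.
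- $Q$ contains $\mathrm{Poi}(h)$ new singletons.

Let $Y_0=(X\setminus R)\cup R'\cup Q$. If $Y_0$ has at least $n$ rows, let $Y$ consist of $n$ of them, chosen uniformly.

*Step 1: the rate-$s$ fingerprints of $X$ and of the random table $Y_0$ are within $C\epsilon$ in total variation.*

Mark the entities of $R$. Since $b(f,q,j)\le1$,

$$\frac{(1-q)^f\,b(f,s,j)}{(1-s)^f}=b(f,q,j)\Big(\frac{s(1-q)}{q(1-s)}\Big)^j\le\rho^j .$$

By Lemma 4, the fingerprint of $R$ can be replaced by independent Poisson variables with means $\lambda_j(\nu)$, at cost $C\sqrt\rho$. By Fact 2, changing these means to $\lambda_j(\omega)$ costs $(\sum_jd_j^2)^{1/2}\le C\gamma$. By Poisson splitting, the result has exactly the law of the fingerprint of $(X\setminus R)\cup R'$. Adding $Q$ to both tables, the fingerprints of $Y_0$ and $X\cup Q$ are within $C\gamma$.

To compare $X\cup Q$ with $X$, use a different marking. Mark only entities with $N_e=1$, in such a way that

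$$\Pr[N_e=1,\ e\text{ marked}]=\min\{\Pr[N_e=1],\ \epsilon^2\Pr[N_e=0]\}.$$

The expected number of marks is

$$\lambda\ge\epsilon^2\sum_e\min\{sf_e,1\}(1-s)^{f_e}=\epsilon^2(sM-1).$$

The set $Q$ adds an independent $\mathrm{Poi}(sh)$ variable to the first coordinate. Here $sh=\epsilon^2\sqrt{sM}\ge\epsilon^2$, so $\lambda+sh\ge\epsilon^2sM$. By Lemma 4 and Fact 2, the two fingerprints are within

$$4\epsilon+\sqrt{\lambda+sh}-\sqrt\lambda\le4\epsilon+\frac{sh}{\sqrt{\lambda+sh}}\le5\epsilon .$$

*Step 2: with probability at least $1/2$, the table $Y$ is defined and satisfies (b) and (c).*

We have $\gamma H\le c_0h$ and $h\ge\epsilon^2/s\ge\epsilon^2/\gamma^2\ge c_0^{-2}$. Also $h\le\epsilon^2M\le2\epsilon^2n$. By (4), for small $c_0$, each of the following fails with probability at most $0.01$.

1. $0.9h\le|Q|\le1.1h$.
2. $Y_0$ has between $n$ and $n+2h$ rows. The excess over $n$ has mean $h+w(\omega)-w(\nu)$ and variance at most $h+v(\omega)+v(\nu)$.
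3. $\sum_f|R'_f-\omega_f|\le h$. By Cauchy–Schwarz, its mean is at most $\sum_f\sqrt{\omega_f}\le2\sqrt{v(\omega)}$.
4. $|\sum_{f\le\epsilon/s}f(R'_f-\omega_f)|\le h$. The variance is at most $v(\omega)$.
5. If $sM\ge2000$, then $M(Y_0)\ge M/4$. Indeed, $\mu-\nu+\omega\ge\mu/2$, so $M(Y_0)-1/s$ has mean at least $(M-1/s)/2$. Its variance is at most $1/s$ times its mean.

Given these events, passing to $Y$ deletes each row with probability at most $2h/n\le4\epsilon^2$. By Markov's inequality, at least $h/2$ members of $Q$ survive with probability at least $0.99$.

Events 1 and 3 bound the number of entities. Deleting one row lowers $M(\cdot)$ by at most $1$. So $M(Y)\ge M/4-2h\ge M/2000$ if $sM\ge2000$, and otherwise $M(Y)\ge1/s\ge M/2000$. This proves (b).

For (c), write $|1-af|=af+[2(1-af)_+-1]$, where the bracket lies in $[-1,1]$. By events 3 and 4, replacing $\omega_f$ with $R'_f$ changes the left side of (c) by at most $2h$, for all $a\in[0,1]$. Each of the at most $2h$ row deletions lowers the sum over $R'$ by at most $1$.

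*Step 3: choosing one table.*

Consider the event that a rate-$s$ sample has at least $m$ rows and that $\mathcal A$, simulated on it, halts within $m$ reads. Its conditional probability given the sample depends only on the fingerprint. It has probability at least $1-\epsilon-\epsilon^2$ for $X$. By Step 1, it has probability at least $1-C\epsilon$ for the random table $Y_0$.

Fix a value of $Y_0$ with at least $n$ rows. Averaged over $Y$, a uniform sequence of $m$ distinct rows of $Y$ is a uniform such sequence from $Y_0$. Therefore

$$\mathbb E\big[\mathbf 1_{Y\text{ is defined}}\cdot\Pr[\mathcal A\text{ does not halt on }Y\text{ within }m\text{ reads}\mid Y]\big]\le C\epsilon .$$

The event in Step 2 has probability at least $1/2$, so some table in it also satisfies (a). ∎

### B.3 The lower bound

**Proof of Theorem 3.** Let $\mathcal A$ attain $m=\mathrm{opt}_\epsilon(X)$, and put $h=\epsilon^2H$. The argument up to (7) holds for every $\epsilon$ at most a small absolute constant $\epsilon_1$.

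Fix a plausible $\omega$. Set

$$\theta=\min\{1/2,\ D/|\omega|\},\qquad\omega'=(1-\theta)\nu+\theta\omega,$$

with $\theta=1/2$ if $\omega=0$. Then $\omega'$ is plausible, $\omega'\ge\nu/2$ and $|\omega'|\le2D$. Apply Lemma 5 to $\omega'$. The resulting table $Y$ has $D_Y\le3D+3h$ entities.

Since $\mathcal A$ is valid, it is $\epsilon$-accurate on $Y$. By (a), its simulation on a rate-$s$ sample of $Y$ has error at most some $\alpha$ with $\epsilon\le\alpha\le C\epsilon$. Lemma 2 applied to $Y$, together with (b), gives $a\in[0,1]$ such that

$$\sum_{e\in Y:\,f_e\le\epsilon/s}|1-af_e|\le C\epsilon D_Y,\qquad aM\le CD_Y/\epsilon.\tag{5}$$

As $s\le\epsilon$, the first sum includes the singletons of $Y$, so $(1-a)h\le C\epsilon D_Y$. The second bound gives $ah\le\epsilon^2aM\le C\epsilon D_Y$. Adding these yields $h\le C\epsilon(D+h)$. For small $\epsilon$, therefore,

$$h\le C\epsilon D,\qquad D_Y\le CD.\tag{6}$$

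By (4) and (6), the value of $w$ on any plausible vector is within $C\epsilon D$ of $w(\nu)$.

We now bound $\phi_a(\omega')$. Frequencies at most $\epsilon/s$ contribute at most $C\epsilon D$, by (c), (5) and (6). By (2) and (4)–(6), the others contribute at most

$$\frac s\epsilon\big(w(\omega')+a\,v(\omega')\big)\le\frac{C}{\epsilon}\big(\rho D+\gamma^2aM\big)\le\frac{C\gamma^2D}{\epsilon^2}\le C\epsilon D .$$

Since $\theta\le1-\theta$, it follows that $\theta(\phi_a(\nu)+\phi_a(\omega))\le C\epsilon D$.

Every nonnegative vector $y$ satisfies $\big||y|-a\,w(y)\big|\le\phi_a(y)$. Consequently

$$\theta(|\omega|-|\nu|)\le\theta\big(\phi_a(\omega)+\phi_a(\nu)+|w(\omega)-w(\nu)|\big)\le C\epsilon D .$$

If $\theta<1/2$, the left side is at least $D/2$, which is impossible for small $\epsilon$. Thus $\theta=1/2$. We have shown that each plausible $\omega$ has a weight $a=a(\omega)$ with

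$$\phi_a(\nu)+\phi_a(\omega)\le C\epsilon D.\tag{7}$$

The single weight $a_*=a(\nu)$ works for all of them. Indeed,

$$|a-a_*|\,w(\nu)\le\phi_a(\nu)+\phi_{a_*}(\nu)\le C\epsilon D,$$

so $\phi_{a_*}(\omega)\le\phi_a(\omega)+|a-a_*|\,w(\omega)\le C\epsilon D$.

Finally, all hypotheses used for (6) remain true when $\epsilon$ is increased to $\epsilon_1$, with $q,s,L,m$ and $\mathcal A$ unchanged. This gives $\epsilon_1^2H\le C\epsilon_1D$. Choosing $C_1\ge3$ large enough completes the proof. ∎

### B.4 Putting it all together

**Proof of Theorem 4.** Each $F_j$ is a sum of independent indicators with mean $\sum_f\mu_fb(f,p,j)$. By Fact 3, $x=\mu$ is feasible with probability at least $1-2\sum_je^{-jL}\ge1-4e^{-L}$. We work on this event, on which $\nu\in\mathcal C$.

Suppose step 4 passes. Since $\hat D\le D+|\nu|\le2D$, we have $\phi_a(\nu)\le2C_2\epsilon D$ and $v(\nu)\le4\epsilon^3D^2$. The set $S$ is drawn afresh, and $|1-af|\le f$ because $a\in[0,1]$. So, given the first sample, $\Delta$ has mean $\phi_a(\nu)$ and variance at most $v(\nu)$. Chebyshev's inequality gives $\Delta\le(2C_2+4)\epsilon D$ with probability at least $1-\epsilon/4$. This proves the first claim.

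Now suppose $X$ is certifiable, with weight $a_*$. Our choice of $p$ gives the identity

$$(1-q)^f\,b(f,s,j)=\Big(\frac{s(1-q)}p\Big)^jb(f,p,j),\qquad\text{where }\frac{s(1-q)}p\le\rho .$$

By the triangle inequality, every $\omega\in\mathcal C$ is therefore plausible. By (4) and $H\le C_1D$, the function $w$ varies by at most $C\epsilon^2D$ on $\mathcal C$, and $v\le C\epsilon^4D^2$ on $\mathcal C$.

The weight chosen in step 3 satisfies $|a-a_*|\,w(\hat\omega)\le\phi_{a_*}(\hat\omega)\le C_1\epsilon D$. Hence, for every $\omega\in\mathcal C$,

$$\phi_a(\omega)\le\phi_{a_*}(\omega)+|a-a_*|\,w(\omega)\le C\epsilon D.$$

Comparing $|\hat\omega|$ with $a_*w(\hat\omega)$ and $|\nu|$ with $a_*w(\nu)$ also gives $|\hat\omega|\ge|\nu|-C\epsilon D$.

The variable $K$ has mean at least $D-|\nu|$ and variance at most $|\nu|\le v(\nu)\le C\epsilon^4D^2$. For small $\epsilon$, then, $\hat D\ge D/2$ outside a further event of probability $\epsilon/4$. Both tests in step 4 pass once $C_2$ is large and $\epsilon_0$ is small. ∎

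**Proof of Theorem 2.** If $B\ge n$, read everything. Otherwise run Algorithm 2 with $q=B/(3n)$ and $L=\ln(16/\epsilon)$. It reads at most $(p+q)n\le B$ rows in expectation. The hypothesis of Theorem 3 holds as soon as

$$B\ge C\epsilon^{-4}L\ln(1/\epsilon)\,\mathrm{opt}_\epsilon(X).\tag{8}$$

Since $\ln^2(16/\epsilon)\le C/\epsilon$, both parts follow from Theorems 3 and 4.

Without a budget, take $L=\ln(16\log_2(2n)/\epsilon)$. Try $B=1,2,4,\dots$ until a sampler is returned, and draw once from it. With probability at least $1-\epsilon/4$, the vector $\mu$ is feasible in every round. Step 5 is executed at most once, so the proof of Theorem 4 shows that this algorithm is $C\epsilon$-valid.

Let $B_*$ be the first power of two satisfying (8). Then $B_*\le C\epsilon^{-5}\mathrm{opt}_\epsilon(X)\log\log n$. If $B_*\ge n$ the bound is trivial, since no row need be read twice.

Otherwise, with probability at least $1-3\epsilon/4$, a sampler with $\Delta\le D/2$ is returned by round $B_*$. By Fact 3, these rounds read more than $4B_*$ rows with probability at most $\epsilon/4$. With $s$ and $H$ taken at round $B_*$, the final draw has expected cost at most

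$$2n/D\le2C_1n/H\le2C_1sn\le C\epsilon^4B_* .$$

It therefore exceeds $B_*$ with probability at most $\epsilon/4$. ∎

## C Sampling for regular datasets

**Proof of Theorem 5.** Take $L=\ln(16/\epsilon)$ and $n$ large. Here $D=n/f$ and $\nu=|\nu|\,\mathbf u_f$, where $\mathbf u_g$ is the $g$-th unit vector.

*Upper bounds.* It suffices to prove certifiability at the stated rates for every small $\epsilon$. We can then run Algorithm 2 with accuracy $\epsilon/C$, draw once if it returns a sampler, and read everything if it abstains. This is $\epsilon$-valid, and the draw costs $O(f)$ expected reads. Let $A$ be a large constant depending on $\epsilon$.

For $f=1$, take $q=A/\sqrt n$. Then $T_2(\nu)=0$, so (3) gives $\phi_1(\omega)\le T_2(\omega)\le CL/q^2\le\epsilon D$ for every plausible $\omega$.

For $2\le f\le n^{1/3}$, take $q=An^{-1/3}$. The polynomial

$$g(g-f)^2=(g)_3+(3-2f)(g)_2+(f-1)^2g$$

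vanishes at $g=f$, and $T_r(\nu)\le nf^{r-1}$. Thus (3) gives

$$\sum_gg(g-f)^2\omega_g\le C\sum_{r=1}^3f^{3-r}\Big(\sqrt{Lnf^{r-1}/q^r}+L/q^r\Big)\le\frac{CLfn}{\sqrt A}\le\epsilon^2f^2D .$$

It also gives $w(\omega)\le2n$. Applying $|1-x|\le\epsilon x+(1-x)^2/\epsilon$ at $x=g/f$ yields $\phi_{1/f}(\omega)\le3\epsilon D$.

In both cases $H\le\sqrt{2n/s}\le D$, so $X$ is certifiable.

*Lower bounds.* We exhibit a plausible $\omega$ with $\phi_a(\omega)\ge|\nu|/4\ge D/8$ for every $a$. Theorem 3 then gives $2\,\mathrm{opt}_\epsilon(X)>\rho qn-16\ln(1/\epsilon)$.

Write $\delta_j=\lambda_j(\omega)-\lambda_j(\nu)$. Since $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,(x-y)^2/y\}$, plausibility follows if, for each $j$, one of $|\delta_j|$ and $\delta_j^2/\lambda_j(\nu)$ is at most $\rho^j$.

For $f=1$, take $q=n^{-1/2}$ and $\omega=|\nu|(\mathbf u_1/2+\mathbf u_2/4)$. Then $\phi_a(\omega)\ge|\nu|/4$. Also $|\delta_1|,|\delta_2|\le ns^2=\rho^2$, and all other $\delta_j$ vanish.

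For $2\le f\le n^{1/3}$, take $q=n^{-1/3}/20$ and

$$\omega=\nu+\frac{|\nu|}2\Big(\mathbf u_1-\frac2f\,\mathbf u_f+\frac1{2f-1}\,\mathbf u_{2f-1}\Big).$$

Then $\phi_a(\omega)\ge\frac{|\nu|}2(|1-a|+|1-af|)\ge|\nu|/4$. Using $b(g,s,j)/g=(s/j)\,b(g-1,s,j-1)$, we find

$$\delta_j=\frac{|\nu|s}{2j}\,[z^{j-1}]\big(1-(1-s+sz)^{f-1}\big)^2 .$$

Hence $|\delta_j|\le Ds(sf)^2$ for $j\le2$. For $j\ge3$,

$$|\delta_j|\le\frac Dj\binom{2f-2}{j-1}s^j\le\frac Df\Big(\frac{6sf}j\Big)^j.$$

Also $\lambda_j(\nu)\ge\frac D4(sf/j)^j$ for $j\le f$. The three cases are now:

- If $j\le2$, then $\delta_j^2/\lambda_j(\nu)\le16ns^3\le\rho^j$.
- If $3\le j\le f$, then $\delta_j^2/\lambda_j(\nu)\le4nf^{-3}(12sf)^j\le\rho^j$.
- If $j>f$, then $|\delta_j|\le n(6s)^j\le\rho^j$. ∎

## D Classical theorems and results

**Fact 1 (Barbour and Hall [17]).** A sum of independent Bernoulli variables with means $t_i$ and total mean $\lambda>0$ is within total variation distance $\lambda^{-1}(1-e^{-\lambda})\sum_it_i^2\le\max_it_i$ of $\mathrm{Poi}(\lambda)$.

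**Fact 2.** Products of Poisson laws with means $(x_j)$ and $(y_j)$ are within total variation distance $d=(\sum_j(\sqrt{x_j}-\sqrt{y_j})^2)^{1/2}$. Indeed, their Hellinger affinity is $e^{-d^2/2}$, so the distance is at most $\sqrt{1-e^{-d^2}}$.

**Fact 3 (Chernoff).** Let $F$ be a sum of independent indicators with mean $\lambda$. Its upper tail at $x\ge\lambda$, and its lower tail at $x\le\lambda$, are at most $e^{-I}$, where $I=x\ln(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$. In particular, $\Pr[|\sqrt F-\sqrt\lambda|>t]\le2e^{-t^2}$ and $\Pr[F\le\lambda/2]\le e^{-\lambda/8}$.
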